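# The Critical Sampling Period of Nonlinear Systems on Compact State Spaces: Closed Orbits and a $t/\log t$ Growth Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Koopman sampling theorem of Zeng, Yue, Mauroy, Gonçalves and Yuan defines a critical sampling period by optimizing over invariant spaces on which the generator is bounded. We ask when such spaces exist and what the optimum is. We consider $C^2$ systems on compact connected manifolds, tangent to or strictly entering each boundary component, and spaces of continuous observables that contain $C^1$ functions with a full-rank Jacobian. 1) If such a space exists, the derivative of the flow grows at most like $\exp(Ct/\log t)$, and this order is attained. 2) If the logarithmic distortion of the flow is integrable against $dt/t^2$, such spaces exist. The critical period is then exactly $\min\{P/2,\pi/\rho\}$, where $P$ is the infimum of the periods of closed orbits and $\rho$ is the largest rotation frequency at an equilibrium. 3) If the interior contains a hyperbolic equilibrium or closed orbit, the same formula holds when that orbit is stable and globally attracting, and otherwise no such space exists.

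**Index Terms:** Sampling period, Koopman operator, band-limited observables, closed orbits.

## I. Introduction

Continuous-time models are identified from discrete-time data, so the design of an experiment includes the choice of a sampling period. For linear systems, aliasing is governed by the imaginary parts of the eigenvalues [2]. Zeng *et al.* [1] carried this criterion over to nonlinear systems, and [3] developed it for signals. They assume a Koopman invariant Banach space on which the generator $L$ is bounded and whose observables have enough independent gradients to recover the vector field. Their critical period $T_\gamma$ is the best value of $\pi/\max|\operatorname{Im}\sigma(L)|$ over such spaces. Infinite-dimensional spaces are admitted in order to reach systems with continuous spectrum, but their existence is left as an assumption.

This paper asks what $T_\gamma$ is in terms of the trajectories. In the compact $C^2$ setting of Section II, we prove
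$$T_\gamma\le\min\Big\{\frac P2,\ \frac\pi\rho,\ \frac{2\pi^2}{\kappa}\Big\}.$$
Here $P$ and $\rho$ come from closed orbits and equilibria, and $\kappa$ measures the growth of $\log\|DS^t\|$, for the flow $S^t$, on the scale $t/\log t$. Thus stretching consumes bandwidth even when all Lyapunov exponents vanish. Conversely, under an integral condition that fails only logarithmically at this scale, the first two terms give the exact value. The system then has $2n+1$ global coordinates, $n$ being its dimension, that are band-limited along every trajectory with nearly optimal bandwidth.

The closest earlier results concern finite-dimensional spaces. Kvalheim and Arathoon [4] showed that a flow on a compact manifold embeds smoothly in a linear flow exactly when it is a one-parameter subgroup of a torus action, and they also treated basins of attraction. Liu, Ozay and Sontag [5] excluded continuous injective linearizations on path-connected domains with precompact trajectories and several, but countably many, limit sets. We show that neither obstruction persists for bounded generators in infinite dimension. Gutman and Jin [6] studied continuous embeddings of flows into spaces of band-limited signals, where closed orbits already appear as an obstruction. Badii *et al.* [7] observed that low-pass filtering can raise the dimension of a chaotic attractor. To our knowledge, the $t/\log t$ threshold and the exact formula under the integral condition are new.

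Several tools are classical. Filtering a group of non-quasianalytic growth goes back to Beurling, Domar [8], and Lyubich and Matsaev [9]. Our kernels are Ingham's products [10], and our choice of expansion times follows Pliss [11]. Standard facts on entire functions are taken from [12].

Section II formulates the problem, and Section III translates it into function theory. Section IV proves the upper bound (Theorem 1). Section V gives the exact values (Theorems 2 and 3). Section VI proves sharpness (Theorem 4) and treats examples, including two from [1]. Section VII concludes.

### A. Notations

We write $|\cdot|$ for the Euclidean norm, $\sigma(\cdot)$ for the spectrum, $\mathbb T=\mathbb R/2\pi\mathbb Z$, $\operatorname{sinc}t=(\sin t)/t$, and $\hat k(\omega)=\int k(t)e^{i\omega t}dt$. Positive constants $c,C$ may change from line to line. We set $1/0=\infty$ and $1/\infty=0$.

## II. Problem Formulation

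### A. A motivating example

Consider the two systems
$$\dot x=x-x^3\qquad\text{and}\qquad\dot x=(x-x^3)^3,\qquad x\in[-2,2].\tag{1}$$
They have the same phase portrait and neither oscillates, so one might expect $T_\gamma=\infty$ for both.

In the first system, the trajectory from $0$ to $1$ converges exponentially, and so does every $C^1$ observable along it. A nonconstant bounded band-limited signal cannot do this, and the criterion of [1] turns out to apply at no sampling period. In the second system the convergence is algebraic, and the criterion turns out to apply at every sampling period. The rates at which trajectories approach and separate must therefore be part of the answer.

### B. Definitions

Throughout, we consider
$$\dot x=f(x),\qquad x\in M,\tag{2}$$
where $M\subset\mathbb R^d$ is a compact connected smooth manifold of dimension $n\ge1$, possibly with boundary, and $f$ is $C^\ell$ with $2\le\ell\le\infty$. On each boundary component, $f$ is either everywhere tangent or everywhere strictly inward. The union of the inward components is $\partial_{\rm in}M$. For $t\ge0$, the flow $S^t:M\to M$ is injective, and the Koopman operator is $U^tg=g\circ S^t$.

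**Definition 1 (Valid space).** A complex Banach space $\mathcal F$, continuously included in $C(M)$, is *generator-bounded* if $U^t|_{\mathcal F}=e^{tL}$ for $t\ge0$, with $L$ a bounded operator on $\mathcal F$. Its *bandwidth* is $\beta(\mathcal F)=\max|\operatorname{Im}\sigma(L)|$. It is *valid* if it also contains finitely many $C^1$ functions $G=(g_1,\dots,g_N)$ with $DG(x)$ injective on $T_xM$ for every $x$.

By compactness, such a $G$ is Lipschitz, and there is $c_1>0$ with
$$|G(x)-G(y)|\ge c_1|x-y|\quad\text{whenever }|x-y|\le c_1.\tag{3}$$

**Definition 2 (Critical sampling period).** We set $T_\gamma=\sup\{\pi/\beta(\mathcal F):\mathcal F\text{ valid}\}$, and $T_\gamma=0$ if there is no valid space.

**Remark 1.** This formalizes the quantity in [1, Theorems 1 and 2]. We use a supremum, and we read the gradient condition of [1, Proposition 3] as a full-rank condition, allowing $N>n$. Our upper bounds hold a fortiori if $N=n$ is required. The norm, left unspecified in [1], is discussed in Remark 3.

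**Remark 2.** The observables act as prior information. Suppose the same $G$ lies in valid spaces of bandwidth less than $\pi/T_s$ for two systems with the same time-$T_s$ map. Lemma 1 below and Carlson's theorem show that $G\circ S^t$ is the same for both, so the vector fields agree. The value $T_\gamma=0$ means that this criterion is unavailable. It does not assert that an alias exists.

**Definition 3 (Oscillation and stretching).** Let $P$ be the infimum of the least periods of the nonconstant closed orbits, with $P=\infty$ if there are none. Let $\rho$ be the largest $|\operatorname{Im}\lambda|$ over the eigenvalues $\lambda$ of $Df$ at equilibria, with $\rho=0$ if there are none. Put
$$T_*=\min\{P/2,\ \pi/\rho\},$$
$$w(t)=\log\max_{x\in M}\|DS^t(x)\|,\qquad \kappa=\max\Big\{0,\ \limsup_{t\to\infty}\frac{w(t)\log t}{t}\Big\},$$
$$W(t)=\log\max_{x\in M,\ 0\le s\le t}\max\big\{\|DS^s(x)\|,\ \|DS^s(x)^{-1}\|\big\}.$$

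Periods of a Lipschitz vector field are bounded below [13], so $T_*>0$. Our aim is to compare $T_\gamma$ with $T_*$.

## III. Analysis of Valid Spaces Using Entire Functions

### A. Bounded generators and band-limited observables

Let $M_\infty=\bigcap_{t\ge0}S^tM$ be the set of points whose whole past lies in $M$.

**Lemma 1 (Entire extension).** *Let $\mathcal F$ be valid and $\Omega>\beta(\mathcal F)$. The entire functions $G_x(z)=(e^{zL}G)(x)$ satisfy $G_x(t)=G(S^tx)$ for $t\ge0$, and*
$$|G_x(z)|\le Ce^{\Omega|\operatorname{Im}z|},\qquad x\in M,\quad\operatorname{Re}z\ge0.\tag{4}$$
*For $x\in M_\infty$, the bound holds on all of $\mathbb C$.*

*Proof.* The operators $e^{\pm iL}$ have spectral radius at most $e^{\beta(\mathcal F)}$, so $\|e^{isL}\|\le Ce^{\Omega|s|}$ for real $s$. Since $G_x(t+is)=(e^{isL}G)(S^tx)$, (4) follows. If $x=S^tx'$, then $G_x(z)=G_{x'}(z+t)$, which gives the last claim. ∎

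For the converse, let $\mathcal B_\Omega$ consist of the $g\in C(M)$ for which $g(S^tx)$ extends to a bounded continuous function $\tilde g(t,x)$ on $\mathbb R\times M$ that is entire of exponential type at most $\Omega$ in $t$. The extension is unique, and we put $\|g\|=\sup|\tilde g|$.

**Lemma 2 (Band-limited observables).** *The space $\mathcal B_\Omega$ is generator-bounded, with $\beta(\mathcal B_\Omega)\le\Omega$.*

*Proof.* Bernstein's inequalities give $|\tilde g(z,x)|\le e^{\Omega|\operatorname{Im}z|}\|g\|$ and $|\partial_t\tilde g|\le\Omega\|g\|$. Hence the space is complete and, by Vitali's theorem, $\tilde g$ is continuous on $\mathbb C\times M$. Analytic continuation gives $\tilde g(z,S^tx)=\tilde g(z+t,x)$. Thus $L=\partial_t$ is a bounded operator on $\mathcal B_\Omega$, and $e^{zL}$ is translation by $z$. The bound $\|e^{zL}\|\le e^{\Omega|\operatorname{Im}z|}$ implies $\sigma(L)\subset i[-\Omega,\Omega]$. ∎

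**Remark 3 (Other norms).** If $\partial_{\rm in}M=\emptyset$, admitting spaces continuously included in $L^1(M)$, such as the $L^2$ space used in [1], does not change $T_\gamma$. Indeed, take a continuous $g\in\mathcal F$, a function $\phi\in C(M)$ and $\Omega>\beta(\mathcal F)$. The function $z\mapsto\int\phi\,e^{zL}g$ has exponential type, is bounded by $\|\phi\|_1\|g\|_\infty$ on $\mathbb R$, and is $O(e^{\Omega|z|})$ on $i\mathbb R$. By the Phragmén–Lindelöf principle it is bounded by $\|\phi\|_1\|g\|_\infty e^{\Omega|\operatorname{Im}z|}$. Letting $\phi$ tend to a point mass gives $g\in\mathcal B_\Omega$.

### B. The cost of decay

**Lemma 3 (Asymptotic pairs).** *Suppose $x\ne y$ lie in $M_\infty$, $|S^tx-S^ty|\to0$, and*
$$\int_1^\infty\frac{\log|S^tx-S^ty|}{t^2}\,dt=-\infty.$$
*Then there is no valid space.*

*Proof.* Otherwise $e^{i\Omega z}(G_x(z)-G_y(z))$ is bounded in the upper half-plane. A nonzero bounded holomorphic function $F$ on that half-plane has $\int\log|F(t)|(1+t^2)^{-1}dt>-\infty$. Since $G$ is Lipschitz, $G_x\equiv G_y$. By (3), $S^tx=S^ty$ for large $t$, contradicting injectivity. ∎

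The threshold requires a quantitative version on a finite time interval.

**Lemma 4 (Finite-time decay).** *Let $b,R,\Omega>0$, and let $F:\mathbb C\to\mathbb C^N$ be entire. Suppose $|F(z)|\le e^{\Omega|\operatorname{Im}z|}$ for $|z|\le R$, and $|F(-s)|\le e^{-bs}$ for $0\le s\le R$. Then*
$$\log|F(0)|\le-c_0\,bR\,e^{-\pi\Omega/b},\qquad c_0=2e^{-2\pi}/\pi^2.$$

*Proof.* The function
$$Q(z)=\frac1\pi\operatorname{Im}\Big(z\log\frac zR\Big)+\frac{\operatorname{Re}(z^2)}R+2\operatorname{Im}z$$
is harmonic in the upper half-disc of radius $R$ and continuous on its closure. For $0\le s\le R$, we have $Q(s)\ge0$ and $Q(-s)\ge-s$. On the arc,
$$Q(Re^{i\theta})/R=\frac{\theta\cos\theta}{\pi}+1-2\sin^2\theta+2\sin\theta\ge0.$$
By the maximum principle, both $\log|F(z)|$ and $\log|F(\bar z)|$ are at most $\Omega\operatorname{Im}z+bQ(z)$ on the half-disc. Averaging the subharmonic function $\log|F|$ over $|z|=H<R$ gives
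$$\log|F(0)|\le\frac{2H}\pi\Big[\Omega+2b-\frac b\pi\Big(1+\log\frac RH\Big)\Big].$$
Take $\log(R/H)=\pi\Omega/b+2\pi$. ∎

## IV. Upper Bounds on the Critical Sampling Period

### A. Stretching of trajectories

Lemma 4 cannot be applied directly to the linearized flow, whose solutions may be unbounded. We first replace an expanding tangent vector by a pair of trajectories. Define
$$m(b)=\sup_{j=0,1,2,\dots}\big(w(j)-bj\big)\in[0,\infty].$$

Let $\Pi_x$ be the orthogonal projection onto $T_xM$, and let $\Phi=S^1$. By compactness and Taylor's formula, there is $K\ge1$ such that, for $x,y\in M$ and $e=y-x$,
$$|S^ty-S^tx|\le K|e|\quad(0\le t\le1),\qquad|e-\Pi_xe|\le K|e|^2,$$
$$|\Pi_{\Phi x}(\Phi y-\Phi x)-D\Phi(x)\Pi_xe|\le K|e|^2.$$
We may also assume that for every $v\in T_xM$ with $|v|\le1/K$ there is, after replacing $v$ by $-v$ if necessary, a point $y\in M$ with $|y-x-v|\le K|v|^2$. The sign matters only near the boundary.

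**Lemma 5 (From vectors to pairs).** *Let $0<b<a<2b$ and $m(a)<\infty$. Suppose $v\ne0$, and that $v_j=DS^j(x)v$ satisfies $|v_j|\le e^{-b(R-j)}|v_R|$ for $j=0,\dots,R$. If*
$$0<\delta\le\frac{1-e^{a-2b}}{16K^3}\,e^{-m(a)},$$
*then there is $y\in M$ with $\delta/2\le|S^Ry-S^Rx|\le2\delta$ and*
$$|S^ty-S^tx|\le2K\delta e^{-b(R-t)},\qquad0\le t\le R.$$

*Proof.* Rescale $v$ so that $|v_R|=\delta$, choose its sign and $y$ as above, and put $\delta_j=\delta e^{-b(R-j)}$. Let $e_j=S^jy-S^jx$ and $\xi_j=\Pi_{S^jx}e_j$. Define tangent vectors $\eta_0=\xi_0-v_0$ and $\eta_j=\xi_j-D\Phi\,\xi_{j-1}$. Then
$$\xi_j-v_j=\sum_{i=0}^jDS^{j-i}(S^ix)\,\eta_i.$$

We claim that $|e_j-v_j|\le\delta_j/2$ for $j\le R$. For $j=0$, this follows from the choice of $y$. If it holds at all earlier indices, then $|e_j|\le2K\delta_j$, and $|\eta_i|\le4K\delta_i^2$ for $i\le j$. Hence
$$|e_j-v_j|\le4K^3\delta_j^2+4K\sum_{i=0}^je^{m(a)+a(j-i)}\delta_i^2\le\frac{8K^3e^{m(a)}}{1-e^{a-2b}}\,\delta_j^2\le\frac{\delta_j}2.$$
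This proves the claim. Intermediate times cost at most a factor $K$. ∎

**Proposition 1 (Stretching requires bandwidth).** *Every valid space satisfies $\kappa\le2\pi\beta(\mathcal F)$.*

*Proof.* Fix $\Omega>\beta(\mathcal F)$, $\vartheta\in(1/2,1)$ and $b_0>\max\{0,w(1)\}$. Since $w$ is subadditive, $m=0$ on $[b_0,\infty)$. We show that for $0<b<b_0$ and $a=b/\vartheta$,
$$1+m(b)\le C\,(1+|\log b|)\,e^{\pi\Omega/b}\,(1+m(a)),\tag{5}$$
with $C$ independent of $b$. We may assume $m(a)<\infty$.

Take $x\in M$, a unit vector $v\in T_xM$ and an integer $J\ge0$. Let $R$ maximize $\log|v_j|-bj$ over $0\le j\le J$. Then $|v_j|\le e^{-b(R-j)}|v_R|$ for $j\le R$, and
$$\log|v_J|-bJ\le w(R)-bR\le m(a)+(a-b)R\le m(a)+bR.\tag{6}$$

It remains to bound $R$, which we may assume positive. Since $1-e^{a-2b}\ge cb$, Lemma 5 applies with $\delta=c\,b\,e^{-m(a)}$, where $c$ is independent of $b$ and small enough that $2\delta\le\min\{1,c_1\}$. For the resulting $y$, put
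$$F(z)=\big(G_y(R+z)-G_x(R+z)\big)/C_1.$$
By (4) and the Lipschitz bound on $G$, a fixed large $C_1$ makes $F$ satisfy the hypotheses of Lemma 4. By (3), $|F(0)|\ge c_1\delta/(2C_1)$. Therefore
$$bR\le Ce^{\pi\Omega/b}\big(1+|\log b|+m(a)\big).$$
Inserting this in (6) and taking the supremum over $x,v,J$ proves (5).

Now apply (5) at $b,b/\vartheta,b/\vartheta^2,\dots$ until $b_0$ is reached. This takes $O(|\log b|)$ steps, and the exponents form a geometric series. Thus
$$\log(1+m(b))\le\frac{\pi\Omega}{(1-\vartheta)b}+O(\log^2b)\qquad(b\to0).$$
Given $\kappa'>\pi\Omega/(1-\vartheta)$, take $b=\kappa'/\log j$. For some $\gamma<1$ and all large $j$, we get
$$w(j)\le bj+m(b)\le\kappa'j/\log j+j^\gamma.$$
Since $w(t)\le w(\lfloor t\rfloor)+C$, we have $\kappa\le\kappa'$. Let $\vartheta\downarrow1/2$ and $\Omega\downarrow\beta(\mathcal F)$. ∎

### B. Closed orbits and equilibria

**Proposition 2 (Oscillation requires bandwidth).** *Every valid space satisfies $\beta(\mathcal F)\ge\max\{2\pi/P,\rho\}$.*

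*Proof.* Fix $\Omega>\beta(\mathcal F)$. If $x$ has least period $p>0$, then $G_x$ is nonconstant and $p$-periodic. By (4) and a shift of contour, its Fourier coefficients vanish at frequencies outside $[-\Omega,\Omega]$. Hence $2\pi/p\le\Omega$.

Now let $x_*$ be an equilibrium, with Jacobian $A$ and an eigenvalue $\lambda=-\mu+i\nu$, $\nu>0$. By Proposition 1, no eigenvalue of $A$ has positive real part, so $\mu\ge0$ and $\|e^{tA}\|\le C(1+t)^{n-1}$ for $t\ge0$. If $x_*\in\partial M$, then $T_{x_*}\partial M$ is invariant of codimension one and carries all nonreal eigenvalues; in that case we work inside $\partial M$.

In coordinates centered at $x_*$, write $\dot u=Au+q(u)$, with $q(u)=O(|u|^2)$ and $Dq(u)=O(|u|)$. For an eigenvector $\zeta$ of $\lambda$, put
$$E(z)=\tfrac12\big(e^{i\nu z}DG(x_*)\zeta+e^{-i\nu z}DG(x_*)\bar\zeta\big).$$
Validity gives $E\not\equiv0$. To obtain $\nu\le\Omega$, it suffices to prove
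$$|E(z)|\le Ce^{\Omega|\operatorname{Im}z|}.\tag{7}$$

*Case $\mu>0$.* Choose $\gamma\in(\mu,2\mu)$ so that no eigenvalue has real part $-\gamma$. Then $d/dt-A$ has a bounded right inverse for the norm $\sup_{t\ge0}e^{\gamma t}|\cdot|$. For small $\zeta$, the contraction principle gives a solution
$$u(t)=\operatorname{Re}(e^{\lambda t}\zeta)+O(e^{-\gamma t}).$$
Let $y$ be its initial point, and put $\Delta(z)=e^{\mu z}(G_y(z)-G(x_*))$. This function has exponential type, equals $E(t)+o(1)$ as $t\to+\infty$, and is $O(e^{\Omega|z|})$ on $i\mathbb R$. The Phragmén–Lindelöf principle in the two right quadrants gives $|\Delta(z)|\le Ce^{\Omega|\operatorname{Im}z|}$ for $\operatorname{Re}z\ge0$. Vitali's theorem, applied to $\Delta(z+2\pi j/\nu)$ as $j\to\infty$, gives (7).

*Case $\mu=0$.* Start at the point $y$ with coordinate $\varepsilon\operatorname{Re}\zeta$, and choose $R\in(2\pi/\nu)\mathbb N$ comparable to $\varepsilon^{-1/(2n)}$. As long as $|u(t)-\varepsilon\operatorname{Re}(e^{i\nu t}\zeta)|\le\varepsilon$, variation of constants bounds this error by $C\varepsilon^2(1+t)^n$. The error is therefore $O(\varepsilon^{3/2})$ on $[0,2R]$.

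Consequently $\Delta_\varepsilon=(G_y-G(x_*))/\varepsilon$ equals $E+o(1)$ uniformly on $[0,2R]$ as $\varepsilon\to0$. By (4) and the two-constants theorem in the upper and lower half-discs,
$$\log|\Delta_\varepsilon(R+z)|\le C+\Omega|\operatorname{Im}z|+C\,\frac{|z|}R\log\frac1\varepsilon,\qquad|z|\le R/2.$$
The last term tends to zero locally uniformly, so Vitali's theorem again gives (7). ∎

### C. Main theorem

**Theorem 1 (Upper bound on $T_\gamma$).** *Every system (2) satisfies*
$$\boxed{T_\gamma\le\min\Big\{\frac P2,\ \frac\pi\rho,\ \frac{2\pi^2}\kappa\Big\}.}$$
*In particular, a valid space can exist only if $w(t)\le Ct/\log t$ for large $t$.*

*Proof.* Combine Propositions 1 and 2. ∎

A single trajectory with a positive Lyapunov exponent therefore forces $T_\gamma=0$. So does positive topological entropy, since the entropy is at most $n\max\{0,\lim w(t)/t\}$.

## V. Exact Values of the Critical Sampling Period

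### A. Filtering along trajectories

In this subsection we assume
$$\int_1^\infty\frac{W(t)}{t^2}\,dt<\infty.\tag{8}$$
This holds, for example, if $W(t)=O(t/\log^{1+\varepsilon}t)$ for some $\varepsilon>0$. It implies $W(t)=o(t)$, so eigenvalues at equilibria are purely imaginary and multipliers of closed orbits have modulus one. Fix
$$\Omega>\Omega_*:=\pi/T_*=\max\{2\pi/P,\rho\}.$$

**Lemma 6 (Low-pass kernel).** *There is an entire function $k$, nonnegative on $\mathbb R$ and with $k(0)=1$, such that:*

1. *$k(t)\big[(1+|t|)e^{W(|t|)}\big]^j$ is bounded on $\mathbb R$ for every $j$;*
2. *$\hat k$ is supported in $[-\Omega,\Omega]$ and positive on $[-\Omega_*,\Omega_*]$.*

*Proof.* Choose a nondecreasing $V\ge0$ with $\int_1^\infty V(t)t^{-2}dt<\infty$ and $V(t)/(W(t)+\log t)\to\infty$. Let $t_j=\inf\{t:V(t)\ge j\}$. The integral condition makes the tails of $\sum1/t_j$ finite. Take $\varepsilon>0$ with $\Omega_*+2\varepsilon<\Omega$, and $j_0$ with $4\sum_{j\ge j_0}1/t_j\le\varepsilon$. Put
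$$k(t)=\operatorname{sinc}^2\frac{(\Omega-\varepsilon)t}2\ \prod_{j\ge j_0}\operatorname{sinc}^2\frac{2t}{t_j}.$$
Each factor with $t_j\le|t|$ is at most $1/4$, so $k(t)\le Ce^{-V(|t|)}$. This gives the first property. The transform $\hat k$ is a triangle function of half-width $\Omega-\varepsilon$ convolved with a probability measure on $[-\varepsilon,\varepsilon]$. This gives the second. ∎

Let $\mathcal H$ be the space of real $C^\ell$ functions on $M$ that vanish near $\partial_{\rm in}M$. For $h\in\mathcal H$ and $t<0$, set $h(S^tx)=0$ once the backward trajectory has left $M$. Then $h\circ S^t$ is $C^\ell$ for every real $t$. Define
$$(k\star h)(x)=\int_{\mathbb R}k(t)\,h(S^tx)\,dt.\tag{9}$$

Each higher derivative of the flow solves the linearized equation with a forcing term polynomial in the lower derivatives. By variation of constants, each derivative of $h\circ S^t$ of order at most $\ell$ is bounded by a constant times a power of $(1+|t|)e^{W(|t|)}$. Thus $k\star h$ is $C^\ell$, and (9) may be differentiated under the integral. Moreover,
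$$(k\star h)(S^sx)=\int k(t-s)\,h(S^tx)\,dt,$$
so $k\star h\in\mathcal B_\Omega$.

**Proposition 3 (Filtering loses no state information).** *The functions $k\star h$, $h\in\mathcal H$, separate the points of $M$. No nonzero tangent vector is annihilated by all their differentials.*

*Proof.* We use that $k>0$ on $\mathbb R$ outside a discrete set.

*Points.* Let $\mu_x$ be the image of $k(t)dt$ under $t\mapsto S^tx$, where this map is defined. It is a nonzero measure carried by the orbit of $x$, and it gives no mass to $\partial_{\rm in}M$. If all the $k\star h$ agree at two points $x\ne y$, then $\mu_x=\mu_y$. So the points share an orbit, say $y=S^sx$ with $s>0$.

If the orbit is not closed, its parametrization is injective, and $k(t)=k(t-s)$ for large $t$. This contradicts integrability. If it has least period $p$, the first Fourier coefficients give $\hat k(2\pi/p)(1-e^{2\pi is/p})=0$. Since $\hat k(2\pi/p)>0$, we get $y=x$, again a contradiction.

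*Vectors.* Write $x_t=S^tx$ and $v_t=DS^t(x)v$, and suppose
$$\int k(t)\,dh(x_t)v_t\,dt=0\qquad\text{for all }h\in\mathcal H.\tag{10}$$
If $x$ is an equilibrium with Jacobian $A$, then $\int k(t)e^{tA}v\,dt=0$. The matrix $\int k(t)e^{tA}dt$ has eigenvalues $\hat k(\nu)>0$, where $i\nu\in\sigma(A)$. Hence $v=0$.

Otherwise, take flow-box coordinates $(s,u)$ around a point $x_{t_0}$, $t_0>0$, in which $f=\partial_s$ and the orbit segment is $\{u=0\}$. Test (10) with
$$h_\varepsilon=\phi(s)\,u_i\,\chi(u/\varepsilon),$$
where $\phi,\chi$ are smooth and compactly supported and $\chi=1$ near $0$. The differentials are uniformly bounded. As $\varepsilon\to0$, they converge to $\phi(s)\,du_i$ on the segment and to zero elsewhere. Since $\phi$, $i$ and $t_0$ are arbitrary, dominated convergence gives
$$\sum_{t':\,x_{t'}=x_t}k(t')\,[v_{t'}]=0\qquad(t>0),\tag{11}$$
where brackets denote classes modulo $f(x_t)$.

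On a nonclosed orbit the sum has one term, so $[v]=0$. On an orbit of least period $p$, let $\Lambda$ be the map induced by $DS^p(x)$ on $T_xM/\mathbb Rf(x)$. Then (11) reads
$$\sum_{j\in\mathbb Z}k(t+jp)\Lambda^j[v]=0\qquad(t>0).$$
The complex solutions of these equations form a $\Lambda$-invariant subspace. If it were nonzero, it would contain an eigenvector, with eigenvalue $e^{i\alpha p}$ for some real $\alpha$ with $|\alpha|\le\pi/p$. Multiplying by $e^{i\alpha t}$ and integrating over $(0,p)$ would give $\hat k(\alpha)=0$, which is false. So $[v]=0$ here too.

Thus $v$ is a multiple of $f(x)$. If $v\ne0$, integration by parts in (10) shows that the image of $k'(t)dt$ under $t\mapsto x_t$ vanishes; here $k'\in L^1$ by Bernstein's inequality. On a nonclosed orbit this forces $k'=0$ on $(0,\infty)$. On a closed orbit it forces $\hat k(2\pi/p)=0$. Both are impossible. ∎

### B. Main theorems

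**Theorem 2 (The critical period under slow distortion).** *If (2) satisfies (8), then*
$$\boxed{T_\gamma=\min\Big\{\frac P2,\ \frac\pi\rho\Big\}.}$$
*Moreover, for every $\Omega>\max\{2\pi/P,\rho\}$ there is a $C^\ell$ embedding $M\to\mathbb R^{2n+1}$ whose components belong to $\mathcal B_\Omega$.*

*Proof.* By Proposition 3 and compactness, finitely many functions $k\star h$ form an immersion. By (3), they separate all nearby pairs of points. The remaining pairs lie in a compact set off the diagonal, so finitely many more functions give an embedding in some $\mathbb R^N$.

Since this embedding is $C^2$, Whitney's projection argument gives a linear map to $\mathbb R^{2n+1}$ whose composition with it is still an embedding. Its components lie in $\mathcal B_\Omega$. By Lemma 2, $T_\gamma\ge\pi/\Omega$. Let $\Omega\downarrow\Omega_*$ and use Theorem 1. ∎

Exponentially stable systems do not satisfy (8). For them we use Hartman's theorem [14]: a $C^2$ vector field near an equilibrium with Hurwitz Jacobian is $C^1$ conjugate to its linear part, and so is a $C^2$ local diffeomorphism near a fixed point whose multipliers lie in the open unit disc. The construction in the sufficiency part below is the known extension of this linearization to the basin [15].

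**Theorem 3 (The critical period with a hyperbolic orbit).** *Suppose the interior of $M$ contains a hyperbolic equilibrium or closed orbit $\Gamma$ of (2). A valid space exists if and only if $\Gamma$ is stable and attracts every point of $M$. In that case $T_\gamma=T_*$.*

*Proof.* *Necessity.* By Theorem 1, $\Gamma$ has no unstable direction, so it is exponentially stable. Suppose its basin $B$, which is open, is not all of $M$. By connectedness, there are $x_j\in B$ converging to a point outside $B$.

Take a compact neighborhood $N\subset B$ of $\Gamma$. The times at which the $x_j$ first enter $N$ tend to infinity. Any limit $y$ of the entry points therefore lies in $M_\infty\cap\partial N$. By asymptotic phase, $|S^ty-S^tx|$ decays exponentially for some $x\in\Gamma$. This contradicts Lemma 3.

*Sufficiency.* If $\Gamma$ is an equilibrium, let $H$ be Hartman's chart. For large $T$, the components of $H\circ S^T$ are defined on all of $M$ and span a valid space of bandwidth $\rho$.

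If $\Gamma$ is a closed orbit, its period is $P$. Take a small section $\Sigma$ with return map $\mathcal R:\Sigma\to\Sigma$ and return time $\tau$. Hartman's chart satisfies $H\circ\mathcal R=e^{PA}H$, where the complex matrix $A$ can be chosen with $|\operatorname{Im}\sigma(A)|\le\pi/P$. The series $u=\sum_{j\ge0}(P-\tau\circ\mathcal R^j)$ converges in $C^1$.

For $x\in M$, choose $t$ with $y=S^tx\in\Sigma$, and put $\theta=u(y)-t$. Passing to the next return replaces $(\theta,y)$ by $(\theta-P,\mathcal Ry)$. Hence
$$G(x)=\big(e^{2\pi i\theta/P},\ e^{\theta A}H(y)\big)$$
is well defined. It is a $C^1$ immersion because $(\theta,y)$ are local coordinates. Since $\dot\theta=1$, its components span a valid space of bandwidth $2\pi/P$.

In both cases $T_\gamma\ge T_*$, and Theorem 1 gives equality. ∎

## VI. Examples

### A. Sharpness of the growth conditions

**Theorem 4 (Sharpness).**

1. *There are $C^\infty$ systems on $\mathbb T^3$ with $T_*$ arbitrarily large, $w(t)\sim t/\log t$, and $\pi/22\le T_\gamma\le2\pi^2$.*
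2. *Let $V\ge0$ be increasing and concave, with $\int_1^\infty V(t)t^{-2}dt=\infty$. There is a $C^\infty$ system on $\mathbb T^2$ with $W(t)=O(V(t)+t/\log^2t)$ and $T_*=\infty$, but $T_\gamma=0$.*

*Proof of 1).* For small $\varepsilon\in(0,1/8]$, put $a=\varepsilon\sin^2r$ and $\omega=e^{-1/a}$, with $\omega=0$ where $a=0$. Consider
$$\dot r=0,\qquad\dot\theta=\omega(r),\qquad\dot y=a(r)\cos\theta\,\sin y.$$
Points with $a>0$ have least period $2\pi/\omega$. The others are equilibria with zero Jacobian. So $T_*=\pi e^{1/\varepsilon}$.

Let $Y(s,y)$ be the flow of $dy/ds=\sin y$. It satisfies $|\partial_sY|\le1$ and $|\log\partial_yY|\le|s|$. We have $y(t)=Y(A,y)$, where $A=a\int_0^t\cos(\theta+\omega s)\,ds$. With $\eta=a+|a'|$,
$$|A|\le a\min\{|t|,2e^{1/a}\},\qquad|\nabla A|\le C\eta\,(1+t^2).\tag{12}$$

Separating the cases $1/a\ge\log t-2\log\log t$ and $1/a<\log t-2\log\log t$ gives $|A|\le(1+o(1))t/\log t$ uniformly. At $\theta=y=0$ and $1/a=\log t+\log\log t$, we have $\partial_yY=e^A$ and $A\sim t/\log t$. Thus $w(t)\sim t/\log t$, and Theorem 1 gives $T_\gamma\le2\pi^2$.

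To construct a valid space, we let the filter depend on $r$. For $0<\alpha\le1/2$, put $N_\alpha=2e^{4/\alpha}$ and
$$k_\alpha(t)=c_\alpha\operatorname{sinc}^4t\prod_{1\le j\le\alpha N_\alpha}\operatorname{sinc}^2\frac{2\alpha t}j,\qquad\int k_\alpha=1.$$
Its exponential type is at most $4+4\alpha(1+\log(\alpha N_\alpha))\le22$. The inequality $\operatorname{sinc}^2u\ge1-u^2/3$ gives $k_\alpha\ge c_\alpha/2$ on $[-1/2,1/2]$, so $c_\alpha\le2$. The factors with $j\le\alpha|t|$ are at most $1/4$, so
$$k_\alpha(t)\le C(1+|t|)^{-4}e^{-\alpha\min\{|t|,N_\alpha\}}.$$

Let $h=e^{iy}$. By (12),
$$|h\circ S^t-h|\le a|t|,\qquad|\nabla(h\circ S^t-h)|\le C\eta\,(1+t^2)e^{|A|}.$$
On $\{\alpha/4<a<\alpha\}$ we have $|A|\le\alpha\min\{|t|,N_\alpha\}$. There $k_\alpha\star h$ is $C^1$, and
$$|k_\alpha\star h-h|\le Ca,\qquad|\nabla(k_\alpha\star h-h)|\le C\eta,$$
with absolute constants.

Choose a smooth $\chi\ge0$ supported in $(1/4,1)$ with $\sum_{j\in\mathbb Z}\chi(2^js)=1$ for $s>0$. Put
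$$g=\sum_j\chi(2^ja)\;k_{2^{-j}}\star h\quad\text{where }a>0,\qquad g=h\quad\text{where }a=0.$$
At most two terms are nonzero at each point, and $|\nabla\chi(2^ja)|\le C|a'|/a$. Hence $|g-h|\le Ca$ and $|\nabla(g-h)|\le C\eta$. Since $\eta$ vanishes on $\{a=0\}$, $g$ is $C^1$, with $\|g-h\|_{C^1}\le C\varepsilon$.

Because $a$ is constant along trajectories, $g\in\mathcal B_{22}$. For small $\varepsilon$, the map $(e^{ir},e^{i\theta},g)$ is an immersion with components in $\mathcal B_{22}$. Thus $T_\gamma\ge\pi/22$.

*Proof of 2).* For $t\ge e$, put $b(t)=V'(t)+1/\log^2t$, using the right derivative. Then $b$ decreases, and $\int_e^\infty b(t)\,dt/t=\infty$ by Fubini's theorem. For $0<x\le1$, define
$$\psi_0(x)=\sup\{s\ge1:b(e^s)\ge x\},\qquad\psi_1(x)=\min\{\psi_0(x),1/x\}.$$
These functions are nonincreasing, $x^{-1/2}\le\psi_1\le1/x$, and $\int_0^1\psi_0=\infty$. Also $\int_0^1\psi_1=\infty$: otherwise monotonicity would give $x\psi_1(x)\to0$, and so $\psi_1=\psi_0$ near $0$.

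Let $\psi(x)$ be the average of $\psi_1(ux)$ against a smooth probability density supported in $1<u<2$. For $x\le1/2$, it is nonincreasing and
$$\psi_1(2x)\le\psi(x)\le\psi_1(x),\qquad|\psi^{(j)}(x)|\le C_jx^{-j-1}.$$
So there is $\phi\in C^\infty(\mathbb T)$, flat at $0$ and positive elsewhere, with $\phi(x)=e^{-\psi(|x|)}$ for $0<|x|\le1/4$. Consider
$$\dot x=-\phi(x),\qquad\dot y=-\sin x\,\sin y.$$
There are no closed orbits, and the Jacobians at equilibria are nilpotent. Hence $T_*=\infty$.

The solution with $x(0)=1/4$ reaches $\xi\le1/8$ at a time $t(\xi)$ satisfying
$$\xi e^{\psi(2\xi)}\le t(\xi)<e^{\psi_0(\xi)}.\tag{13}$$
The upper bound gives $x(t)\le b(t)$ for large $t$. The same estimate, up to a time shift, holds for the approach to $0$ as $t\to-\infty$. All nonconstant solutions of the $x$-equation are time translates of this one. So the integral of $|\sin x|$ over any time interval of length $t$ is $O(V(t)+t/\log^2t)$, which bounds $|\log\partial y(t)/\partial y(0)|$.

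Since $\phi\ge0$ is $C^2$, we have $|\phi'|\le C\sqrt\phi$. Thus $\phi(x(t))^{-1/2}$ has a bounded derivative, and
$$\frac{\partial x(t)}{\partial x(0)}=\frac{\phi(x(t))}{\phi(x(0))}\le(1+C|t|)^2.\tag{14}$$
It follows that $|\partial y(t)/\partial x(0)|\le C(1+|t|)^3$. These estimates hold for both signs of $t$ and give the bound on $W$.

Finally, the lower bound in (13) gives $\int_0^{1/8}\log t(\xi)\,d\xi=\infty$, that is, $\int_1^\infty x(t)\,dt/t=\infty$. So $A(t)=\int_0^t\sin x(s)\,ds$ tends to infinity and satisfies $\int_1^\infty A(t)t^{-2}dt=\infty$. The trajectories from $(1/4,0)$ and $(1/4,1)$ are at distance $O(e^{-A(t)})$. Lemma 3 gives $T_\gamma=0$. ∎

Part 1 shows that the order $t/\log t$ in Theorem 1 is optimal, and that stretching can set the size of $T_\gamma$. Part 2 applies with $V(t)\sim t/(\log t\,\log\log t)$, which grows more slowly. Hence no upper bound on the growth of $W$ can be both necessary and sufficient for $T_\gamma>0$.

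### B. Applications

*a) The motivating example.* The first system in (1) has an unstable hyperbolic equilibrium, so $T_\gamma=0$. The second satisfies $|f'|\le C|f|^{1/2}$, so the argument for (14) gives $W(t)=O(\log t)$. By Theorem 2, $T_\gamma=\infty$, although [5] excludes every continuous injective finite-dimensional linearization.

*b) A weak focus.* Example c) of [1, Section VI] is $\dot z=3iz-|z|^2z$, with flow
$$S^tz=e^{3it}z\,(1+2t|z|^2)^{-1/2}.$$
The value $\pi/3$ is computed there from the eigenvalues $\pm3i$ of the Jacobian. These have no continuous Koopman eigenfunctions on a disc centered at $0$, because the modulus of such a function would be constant along trajectories and zero at the origin. However, $W(t)=O(\log t)$, $P=\infty$ and $\rho=3$. Theorem 2 proves that $T_\gamma=\pi/3$ on every such closed disc.

*c) A limit cycle.* Example d) of [1, Section VI] is $\dot r=r-r^3$, $\dot\theta=-3$. On an annulus $0<r_1\le r\le r_2$ with $r_1<1<r_2$, Theorem 3 gives $T_\gamma=\pi/3$. On the disc $r\le r_2$, the unstable focus gives $T_\gamma=0$.

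*d) Two mixing flows.* Let $M$ be the unit tangent bundle of a closed hyperbolic surface. The geodesic flow has a positive Lyapunov exponent, so $T_\gamma=0$. The horocycle flow has $W(t)=O(\log t)$ and no equilibria or closed orbits, so $T_\gamma=\infty$. It has no nonconstant Koopman eigenfunction, yet for every $\Omega>0$ it embeds smoothly in $\mathbb R^7$ with all coordinates band-limited to $[-\Omega,\Omega]$.

## VII. Conclusion

For $C^2$ systems on the compact state spaces considered here, the bounded-generator hypothesis of the Koopman sampling theorem limits the growth of the derivative to $\exp(Ct/\log t)$, and this order is sharp. Under the integral condition (8), the hypothesis always holds, and the critical period can be read off from the closed orbits and equilibria. Systems with an interior hyperbolic equilibrium or closed orbit are also completely classified. We have not determined the best constant in the bound $T_\gamma\le2\pi^2/\kappa$, nor a formula for the remaining systems. Theorem 4 shows that such a formula must involve more than the periods and frequencies in $T_*$.
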